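\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tild}{\mathord{\sim}}
\newcommand{\Tr}{\mathbf{t}}
\newcommand{\Fa}{\mathbf{f}}
\newcommand{\Un}{\mathbf{u}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\be}{\mathcal{B}}
\newcommand{\SV}{\operatorname{SV}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\WO}{\mathrm{WO}}

\title{Non-Borel Branch Evaluations Can Be Consistent on All Countably Presented Frames, and in $L$ on All Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
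In justification theory, a branch evaluation is consistent on a frame if the best explanation of each fact and the best explanation of its negation have opposite values.
For tree-like justifications and complementary frames this is a determinacy property: it holds for negation-respecting Borel evaluations and, contrary to a published claim, fails for some non-Borel ones.
We ask whether an evaluation that is always consistent must be Borel, for evaluations that judge an infinite branch by its signs.
For countably presented frames the answer is no, in ZFC.
For arbitrary frames the answer is independent of ZFC, provided that a Woodin cardinal is consistent: it is no if $V=L$, and yes if there is a Woodin cardinal and $V=L[X]$ for a set $X$.
Given a proper class of Woodin cardinals, such an evaluation is consistent on all frames exactly when it is universally Baire.
\end{abstract}

\section{Introduction}

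Justification theory \cite{Den93,DBS15} describes the semantics of non-monotonic logics in terms of explanations.
A \emph{frame} lists the rules by which facts may be derived, a \emph{justification} is a possibly infinite tree of rule applications, and a \emph{branch evaluation} says which paths through such a tree are acceptable.
The frame plays the role of a program and the evaluation that of a semantics.
An evaluation is therefore chosen once and should work for every frame.

In particular, it should be \emph{consistent}: a fact should lack a good justification precisely when this is explained by a justification of its negation.
The following is known about this requirement.
\begin{itemize}
\item Denecker \cite{Den93} verified it for the main semantics of logic programming. Marynissen et al.\ \cite{MPBD18} did so for justifications that are graphs.
\item Marynissen et al.\ \cite{MBD20} identified justifications with strategies in a game, and derived sufficient conditions for finite frames.
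\item Marynissen and Bogaerts \cite{MB22} state that, for tree-like justifications, every evaluation that respects negation is consistent on every complementary frame.
Their proof has a gap at infinite branches, and any undetermined game on two letters gives a counterexample (Example~\ref{ex:gs}).
By Martin's theorem \cite{Mar75,Mar85}, the statement is true for \emph{Borel} evaluations.
\end{itemize}

We ask whether this repair is the best possible: \emph{must an evaluation that is always consistent be Borel?}
We study evaluations that, like the well-founded one, judge an infinite branch by its sequence of signs.

There is a good reason to expect that ZFC offers nothing beyond Borel.
Determinacy of coanalytic games already implies the existence of sharps \cite{Har78}, and so fails in G\"odel's universe $L$.
Martin's extension to quasi-Borel sets \cite{Mar90} adds no new sets of reals.
A single determined set can be arbitrarily complicated \cite{Low05}, but an evaluation has to cope with all frames, which requires determinacy of all its continuous preimages.

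Nevertheless, \emph{ZFC proves that some non-Borel evaluation is consistent on all countably presented frames}, which include those of all countable logic programs.
In set-theoretic terms, we construct in ZFC a non-Borel set of reals all of whose Borel preimages are determined.
For frames of arbitrary size the answer depends on the universe.
Non-Borel examples exist in $L$.
They do not exist if there is a Woodin cardinal and $V=L[X]$ for a set $X$.
They exist again if there is a proper class of Woodin cardinals.
The last statement combines standard results; we have not found the others in the literature.

Section~\ref{sec:prelim} fixes terminology, and Section~\ref{sec:problem} states the problem and the main theorem.
Section~\ref{sec:core} contains the central construction, which is applied in Section~\ref{sec:nonborel}.
Section~\ref{sec:large} treats large cardinals, and Section~\ref{sec:concl} concludes.

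\section{Preliminaries}\label{sec:prelim}

We work in ZFC and use standard facts about Borel sets, forcing and $L$ from \cite{Kec95,Jec03}.
Our notation for justification theory follows \cite{MB22}.

A \emph{fact space} is a set $\F$ containing the truth values $\Fa<\Un<\Tr$, with an involution $\tild$ that exchanges $\Tr$ and $\Fa$ and fixes only $\Un$.
A \emph{justification frame} specifies a set $\F_d=\tild\F_d$ of \emph{defined} facts, none of them a truth value, and for each $x\in\F_d$ a non-empty family of non-empty subsets of $\F$, the \emph{cases} of $x$.
We write $x\gets A$ if $A$ is a case of $x$.
The other facts are \emph{open}.
A \emph{selection function} $s$ for $x$ picks an element from each case of $x$, and $\im(s)$ is the set of elements picked.

\begin{definition}\label{def:compl}
A justification frame is \emph{complementary} if, for each defined $x$,
\begin{enumerate}
\item for each selection function $s$ for $x$, the set $\tild\im(s)$ includes a case of $\tild x$;
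\item each case of $x$ includes $\tild\im(s)$ for some selection function $s$ for $\tild x$.
\end{enumerate}
\end{definition}

By the second item, $A\cap\tild B\neq\emptyset$ whenever $x\gets A$ and $\tild x\gets B$.
If cases are given for only one fact $x$ of each pair $\{x,\tild x\}$, \emph{complementation} adds the rules $\tild x\gets\tild\im(s)$ for all selection functions $s$ for $x$.
The result is complementary.
Indeed, each case of $x$ meets each $\im(s)$, and a set that meets each $\im(s)$ includes a case of $x$, since otherwise we could select outside it.

From now on, a \emph{frame} is a complementary justification frame in which each defined fact has a sign, $+$ or $-$, opposite to that of its complement.
It is \emph{countably presented} if $\F$ is countable and, for each defined $x$, at least one of $x$ and $\tild x$ has countably many cases.
This covers the complementation of any countable set of rules.

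A \emph{justification} for $x\in\F_d$ is a tree labelled by facts, with root labelled $x$.
The labels of the children of a node labelled $y\in\F_d$ form a case of $y$, and nodes with open labels are leaves.
Its \emph{branches} are the label sequences of the maximal paths from the root.\footnote{One could also count paths from other nodes labelled $x$. This makes no difference for the prefix-independent evaluations that we construct.}
An \emph{interpretation} $I$ maps facts to truth values, commutes with $\tild$ and fixes the truth values.
A \emph{branch evaluation} $\be$ maps branches to facts.
It \emph{respects negation} if $\be(\tild\mathbf b)=\tild\be(\mathbf b)$.
The \emph{supported value} of $x$ is
\[
\SV(x,I)=\max_J\ \min_{\mathbf b}\ I(\be(\mathbf b)),
\]
where $J$ ranges over the justifications for $x$ and $\mathbf b$ over the branches of $J$.

\begin{definition}
An evaluation is \emph{consistent} on a frame if $\SV(\tild x,I)=\tild\SV(x,I)$ for all defined $x$ and all $I$.
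It is \emph{universally consistent} if it is consistent on every frame.
\end{definition}

We identify $\{+,-\}^\omega$ with the Cantor space $2^\omega$, and write $-s$ for the result of reversing every sign of $s$.

\begin{definition}
A \emph{condition} is a set $W\subseteq\{+,-\}^\omega$ with $W\cap-W=\emptyset$.
The \emph{sign-based evaluation} $\be_W$ maps a finite branch to its last element.
It maps an infinite branch with sign sequence $s$ to $\Tr$ if $s\in W$, to $\Fa$ if $-s\in W$, and to $\Un$ otherwise.
We call $\be_W$ Borel, prefix-independent, and so on, if $W$ is.
\end{definition}

Sign-based evaluations respect negation.
The Kripke--Kleene evaluation is $\be_\emptyset$, and the well-founded evaluation is $\be_W$ for the set $W$ of eventually negative sequences.

An \emph{arena} is a tree $T$ of finite sequences, called \emph{positions}, each owned by one of two players, Prover and Refuter.
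Play starts at the root and the owner of the current position picks a child.
A player who cannot move loses.
The set $[T]$ of infinite plays carries its usual topology.
For $f\colon[T]\to2^\omega$ and $U\subseteq2^\omega$, the game $(T,f,U)$ awards an infinite play $p$ to Prover if $f(p)\in U$, and to Refuter otherwise.
A game is \emph{determined} if one of the players has a winning strategy.

\begin{definition}
A set $U\subseteq2^\omega$ is \emph{determined on} $T$ if $(T,f,U)$ is determined for every continuous $f$.
It is \emph{universally determined} if it is determined on every arena.
\end{definition}

Universal determinacy is preserved by continuous preimages and, by exchanging the players, by complements.
Games with a Borel set of winning plays are determined on arenas of any size \cite{Mar75,Mar85}.
We also use \emph{backward induction}: if every play passes through a position from which the game is determined, then the game is determined.
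To see this, stop each play at the first such position and apply \cite{GS53}.

\section{The Borel Problem}\label{sec:problem}

We first recall why consistency is a determinacy property, using a symmetric version of the game of \cite{MBD20}.
Fix a frame, a condition $W$, and a set $D$ that contains exactly one fact from each pair $\{y,\tild y\}\subseteq\F_d$.
The game $\Gamma(x,I)$ starts at $x$.
A round at a defined fact $y$ produces the next fact $z$ as follows.
\begin{itemize}
\item If $y\in D$, Prover picks a case $A$ of $y$ and Refuter picks $z\in A$.
\item If $y\notin D$, Refuter picks a case $A$ of $\tild y$ and Prover picks $z\in\tild A$.
\end{itemize}
Play stops at open facts.
Prover wins if the resulting branch $\mathbf b$ satisfies $I(\be_W(\mathbf b))=\Tr$.

\begin{lemma}\label{lem:game}
The evaluation $\be_W$ is consistent on the frame if and only if all games $\Gamma(x,I)$ are determined.
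\end{lemma}
\begin{proof}
We claim that Prover can force the branch into a given set if and only if some justification for $x$ has all its branches in that set.

Given a justification, Prover walks down it.
Suppose that the current node uses the rule $y\gets B$.
If $y\in D$, she plays $B$.
Otherwise she answers Refuter's case $A$ with an element of $B\cap\tild A$.

Given a strategy, we build a justification whose nodes are positions that follow the strategy and begin a round.
At a fact $y\in D$, the children correspond to the elements of the case that the strategy picks.
At a fact $y\notin D$, the complements of the strategy's answers define a selection function for $\tild y$.
By Definition~\ref{def:compl}, some case $B$ of $y$ consists of answers.
For each $z\in B$, take as a child one position in which the answer was $z$.
This proves the claim.

Thus Prover wins $\Gamma(x,I)$ if and only if $\SV(x,I)=\Tr$.
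Negating all facts and exchanging the players turns the arena for $x$ into the arena for $\tild x$.
Hence Refuter wins if and only if $\SV(\tild x,I)\neq\Fa$.
Determinacy of all these games therefore says that $\SV(x,I)=\Tr$ exactly when $\SV(\tild x,I)=\Fa$, for all $x$ and $I$.
As $\Un$ is the only other value, this is consistency.
\end{proof}

\begin{example}\label{ex:gs}
Let $D=\{p_+,p_-,q_+,q_-\}$, with signs as indicated, and take the complementation of
\[
p_i\gets q_+,\qquad p_i\gets q_-,\qquad q_i\gets p_+,p_-\qquad(i\in\{+,-\}).
\]
From $p_+$, the players alternately choose signs.
Let $U$ be a set of sequences for which this game is undetermined \cite{GS53}, and let $W$ consist of the members of $U$ prefixed by $+$.
Then $\be_W$ respects negation but is inconsistent on this finite frame.
\end{example}

This contradicts \cite[Theorem 3.2]{MB22}.
The gap is in the proof of Theorem 4.5 of that paper, which forms the tree of finite prefixes of a set of branches and treats every path through this tree as a member of the set.
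An infinite path need only belong to its closure.

By Lemma~\ref{lem:game} and Borel determinacy, every Borel sign-based evaluation is universally consistent.
Our question concerns the converse.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Borel problem.}
Must a sign-based evaluation be Borel if it is consistent on all countably presented frames?
Must it be Borel if it is consistent on all frames?}}
\end{center}

A set $W\subseteq 2^\omega$ is \emph{universally Baire} if $f^{-1}(W)$ has the Baire property for every cardinal $\lambda$ and every continuous $f\colon\lambda^\omega\to2^\omega$, where $\lambda$ is discrete.
All analytic and coanalytic sets are universally Baire \cite{FMW92}.

\begin{theorem}[Main theorem]\label{thm:main}
The following hold for sign-based evaluations.
\begin{enumerate}
\item Some prefix-independent non-Borel evaluation is consistent on all countably presented frames.
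\item If $V=L$, some prefix-independent non-Borel $\Delta^1_2$ evaluation is universally consistent.
\item If there is a Woodin cardinal and $V=L[X]$ for a set $X$ of ordinals, the universally consistent evaluations are exactly the Borel ones.
\item Every universally consistent evaluation is universally Baire. If there is a proper class of Woodin cardinals, the converse holds.
\end{enumerate}
\end{theorem}

The next proposition shows that $\be_W$ is universally consistent if and only if $W$ is universally determined.

\begin{proposition}\label{prop:translate}
Let $W$ be a condition.
\begin{enumerate}
\item If $W$ is determined on all arenas, $\be_W$ is universally consistent. If $W$ is determined on all countable arenas, $\be_W$ is consistent on all countably presented frames.
\item If $W$ is not determined on an infinite arena $T$, then $\be_W$ is inconsistent on a frame with at most $|T|$ facts.
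\end{enumerate}
\end{proposition}
\begin{proof}
The first item follows from Lemma~\ref{lem:game}.
The sign sequence depends continuously on the play, and in a countably presented frame $D$ can be chosen so that the arenas are countable.

For the second, let $(T,f,W)$ be undetermined, with $f$ continuous.
A position \emph{decides} $n$ if all infinite plays $p$ through it have the same value $f(p)(n)$.
If there is no such play, we take the decided value to be $+$.
Let $S_0$ consist of the minimal positions that decide $0$.
For non-terminal $t\in S_n$, let $N(t)$ consist of the minimal proper extensions of $t$ that decide $n+1$, and let $S_{n+1}$ be the union of these sets.
By continuity, every play meets $S_0$, and every play through $t$ meets $N(t)$.

The facts of our frame are the positions in $\bigcup_nS_n$, their formal complements, and the truth values.
Terminal positions are open.
The interpretation $I$ makes them true if Prover wins there and false otherwise, and is $\Un$ on defined facts.
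A non-terminal $t\in S_n$ is defined, and its sign is the value that it decides for $n$.
Its cases are the sets $A\subseteq N(t)$ that Prover can force the play to reach from $t$.
We apply complementation to these rules.
An infinite play $p$ traces a branch whose sign sequence is $f(p)$.

By backward induction, the game is undetermined from some $t_0\in S_0$, which must be non-terminal.
A justification for $t_0$ of value $\Tr$ would give Prover a winning strategy from $t_0$, so $\SV(t_0,I)\neq\Tr$.
Now consider a case $\tild\im(s)$ of $\tild t$.
Since $\im(s)$ meets every case of $t$, Prover cannot force the play from $t$ into $N(t)\setminus\im(s)$.
By backward induction, Refuter can force it into $\im(s)$.
Thus Refuter can follow any justification for $\tild t_0$, and one of value at least $\Un$ would give him a winning strategy from $t_0$.
Hence $\SV(\tild t_0,I)=\Fa$, and consistency fails.
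\end{proof}

\section{Constructing a Branch Evaluation}\label{sec:core}

Our evaluations read a countable set of ordinals off a branch and compare it lexicographically with a fixed set $Y\subseteq\omega_1$.
Any comparison that stops at a countable ordinal $\beta$ is Borel, so the corresponding game has a winner.
We will choose $Y$ so that, at a suitable $\beta$, it departs from this comparison in the winner's favour.

Let $\WO\subseteq2^\omega$ be the set of codes of well-orders of subsets of $\omega$.
It is coanalytic, and every coanalytic set is a continuous preimage of it.
Regard each $x\in2^\omega$ as a sequence $x_0,x_1,\dots$ of elements of $2^\omega$, and put
\[
O(x)=\{\alpha\mid\text{some $x_i$ codes a well-order of type $\alpha$}\}.
\]
Every countable subset of $\omega_1$ has this form.
For distinct sets of ordinals, write $Z\succ Z'$ if the least element of their symmetric difference lies in $Z$.

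\begin{definition}
For $Y\subseteq\omega_1$, a set of ordinals $Z$ and an ordinal $\beta$, let
\[
U_Y=\{x\mid O(x)\succ Y\},\qquad
C(Z,\beta)=\{x\mid O(x)\cap(\beta+1)\succeq(Z\cap\beta)\cup\{\beta\}\}.
\]
\end{definition}

If $\beta$ is countable, $C(Z,\beta)$ is Borel.
Indeed, a linear order has type $\alpha$ exactly when the sets of predecessors of its elements all have types below $\alpha$ and realise all such types.
From an enumeration of $\beta+1$, this recursion yields a Borel code for $C(Z,\beta)$ that remains correct in larger models of set theory.

\begin{lemma}\label{lem:cut}
Let $\beta<\omega_1$.
If $\beta\notin Y$, then $C(Y,\beta)\subseteq U_Y$.
If $\beta\in Y$, then $U_Y\subseteq C(Y,\beta)$.
\end{lemma}
\begin{proof}
If $\beta\notin Y$ and $x\in C(Y,\beta)$, then
$O(x)\cap(\beta+1)\succeq(Y\cap\beta)\cup\{\beta\}\succ Y\cap(\beta+1)$, so $O(x)\succ Y$.
If $\beta\in Y$ and $O(x)\succ Y$, then $O(x)\cap(\beta+1)\succeq Y\cap(\beta+1)=(Y\cap\beta)\cup\{\beta\}$.
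\end{proof}

\begin{lemma}\label{lem:nonborel}
If $\omega_1\setminus Y$ is uncountable, then $U_Y$ is not Borel.
\end{lemma}
\begin{proof}
Write $w*x$ for the code of the sequence $w,x_0,x_1,\dots$.
If $U_Y$ were Borel, the set
\[
E=\{w\mid\exists x\,(x\notin U_Y\text{ and }w*x\in U_Y)\}
\]
would be analytic.
If $w\notin\WO$, then $O(w*x)=O(x)$, so $E\subseteq\WO$.
If $w$ has type $\alpha\notin Y$, any $x$ with $O(x)=Y\cap\alpha$ shows that $w\in E$.
The types of the members of $E$ are therefore unbounded in $\omega_1$.
This contradicts the boundedness theorem for analytic subsets of $\WO$.
\end{proof}

\begin{lemma}\label{lem:condition}
If $\omega_1\setminus Y$ is uncountable, there is a prefix-independent condition $W_Y$ such that $W_Y$ is a Borel preimage of $U_Y$ and $U_Y$ is a continuous preimage of $W_Y$.
In particular, $W_Y$ is not Borel.
\end{lemma}
\begin{proof}
A \emph{run} is a maximal finite block of $+$ signs.
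Let $P$ consist of the sequences that have runs of unbounded length and only finitely many pairs of consecutive $-$ signs.
For $s\in P$, define $\rho(s)\in2^\omega$ by putting $\rho(s)(n)=1$ if $s$ has infinitely many runs of length $n+1$.
Both $P$ and $\rho$ are Borel and unaffected by finite prefixes. Put
\[
W_Y=\{s\mid s\text{ is eventually negative}\}\cup\{s\in P\mid\rho(s)\in U_Y\}.
\]
The sets $P$ and $-P$ are disjoint and contain no eventually constant sequence, so $W_Y$ is a condition.
By Lemma~\ref{lem:nonborel}, there are points inside and outside $U_Y$.
Using them as values off $P$, we extend $\rho$ to a Borel map under which $W_Y$ is the preimage of $U_Y$.

Conversely, given $x$, write down a sequence $\iota(x)$ in stages.
At stage $k$, write a run of length $n+1$ for each $n<k$ with $x(n)=1$, and then a run of length $k+1$, following every run by a single $-$.
The map $\iota$ is continuous, $\iota(x)\in P$ and $\rho(\iota(x))=x$.
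Hence $U_Y=\iota^{-1}(W_Y)$.
\end{proof}

Note that $\be_{W_Y}$ agrees with the well-founded evaluation on all finite and all ultimately periodic branches.

It remains to choose $Y$.
For this we need games for $C(Z,\beta)$ with $\beta$ uncountable, which we interpret after making $\beta$ countable by forcing.
This use of Borel sets with uncountable codes goes back at least to Stern \cite{Ste84}.

A \emph{game form} is a triple $G=(T,c,h)$, where $T$ is an arena, $c\colon T\to\omega$ colours the positions, and $h$ is a real that codes a Borel map $\omega^\omega\to2^\omega$.
For a play $p$ with positions $t_0,t_1,\dots$, put $f_G(p)=h(c(t_0),c(t_1),\dots)$.
We abbreviate $(T,f_G,U)$ to $(G,U)$.
Every Borel map $f\colon[T]\to2^\omega$ equals some $f_G$.
Indeed, $f$ is measurable for the $\sigma$-algebra generated by countably many open sets $E_0,E_1,\dots$.
Let the colour of a position $t$ of length $n$ record for which $i<n$ all infinite plays through $t$ lie in $E_i$.
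Then $f(p)$ is a Borel function of the colours along $p$.

\begin{definition}
Given $(G,Z,\beta)$, let $\lambda$ be the least infinite cardinal that is at least the size of the transitive closure of $\{G,\beta\}$.
After forcing with $\Col(\omega,\lambda)$, the game $(G,C(Z,\beta))$ is Borel and hence has a winner.
By homogeneity of the forcing, the winner does not depend on the generic filter.
We call this player the \emph{generic winner} of $(G,Z,\beta)$.
\end{definition}

Let $\mathrm{ZFC}^-$ be ZFC without the power set axiom, formulated with collection and the well-ordering principle.
A transitive model of $\mathrm{ZFC}^-$ is \emph{adequate} if it satisfies that for each triple $(G,Z,\beta)$ some name is forced to be a winning strategy for one fixed player.
For regular uncountable $\theta$, the model $H_\theta$ is adequate and computes generic winners correctly.
The reason is that a strategy on $T$ has a name of size at most $\lambda$, and that being a winning strategy in a countable Borel game is a $\Pi^1_1$ property.
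Transitive collapses of elementary submodels of $H_\theta$ are therefore adequate too.

\begin{lemma}\label{lem:abs}
Let $N$ be a countable adequate model containing $(G,Z,\beta)$, and let $g$ be $N$-generic for the associated collapse.
Any strategy that wins $(G,C(Z,\beta))$ in $N[g]$ wins it in $V$.
Consequently, the generic winner in $N$, the generic winner in $V$, and the winner of $(G,C(Z,\beta))$ in $V$ are the same player.
\end{lemma}
\begin{proof}
In $N[g]$ both $G$ and $\beta$ are countable, and the set of winning plays has a Borel code that is also correct in $V$.
That a strategy is winning is a $\Pi^1_1$ statement about it and this code.
Such statements are absolute between transitive models of $\mathrm{ZFC}^-$.
This gives the first claim.
The same argument shows that the strategy still wins in forcing extensions of $V$, and $N$-generic filters exist because $N$ is countable.
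\end{proof}

On an uncountable arena, no single countable model contains all the moves available to the opponent.
The generic winner can instead build a model during the play.

\begin{theorem}\label{thm:core}
Let $\theta$ be regular and uncountable, with $(G,Z,\beta)\in H_\theta$.
The generic winner of this triple has a strategy in $V$ that wins all finite plays following it and has the following property.
For each infinite play $p$ following it, there is a countable $M\prec H_\theta$ containing $G,Z,\beta$, with collapsing map $\pi$, such that
\[
f_G(p)\in C(\pi(Z),\pi(\beta))\quad\Longleftrightarrow\quad\text{the generic winner is Prover}.
\]
\end{theorem}
\begin{proof}
Let $\mathbb P$ be the collapse associated with the triple.
Let $\dot\sigma\in H_\theta$ be forced to be a winning strategy for the generic winner, defined at all non-terminal positions of that player.
When the play reaches its $n$-th position $t_n$, the player chooses
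\begin{itemize}
\item a countable $M_n\prec H_\theta$ that contains $G,Z,\beta,\mathbb P,\dot\sigma,t_n$ and includes all earlier $M_k$;
\item a forcing condition $q_n\in\mathbb P\cap M_n$ that extends all earlier $q_k$.
\end{itemize}
Fix a bookkeeping that assigns to step $n$ one dense open subset of $\mathbb P$ belonging to $M_n$, so that each dense open set in each $M_k$ is eventually assigned.
We require that $q_n$ lies in the set assigned to step $n$.
If the player has to move at $t_n$, we also require that $q_n$ decides $\dot\sigma(t_n)$, and the player makes the decided move.
By elementarity such a $q_n$ exists in $M_n$.
Making all choices by fixed well-orders gives a strategy.

If the play ends at $t_n$, then $q_n$ forces that it follows $\dot\sigma$, so the player wins it.

Otherwise let $M=\bigcup_nM_n$, and let $\pi\colon M\to N$ be its transitive collapse.
The conditions $\pi(q_n)$ generate an $N$-generic filter $g$.
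In $N[g]$, the name $\pi(\dot\sigma)$ denotes a strategy $\sigma$ that wins $(\pi(G),C(\pi(Z),\pi(\beta)))$.
By Lemma~\ref{lem:abs}, $\sigma$ wins this game in $V$.
The positions $\pi(t_n)$ form a play that follows $\sigma$.
This play has the same colours as $p$, and $\pi(h)=h$, so its outcome is $f_G(p)$.
The equivalence follows.
\end{proof}

\section{Non-Borel Evaluations Can Be Consistent}\label{sec:nonborel}

For countable arenas, it suffices that both $Y$ and its complement are stationary.
Such sets exist in ZFC.

\begin{proposition}\label{prop:zfc}
Let $Y\subseteq\omega_1$ be stationary and co-stationary.
Then $(T,f,U_Y)$ is determined for every countable arena $T$ and every Borel map $f$.
\end{proposition}
\begin{proof}
After renaming moves, $T$ and $f$ are given by a hereditarily countable game form $G$.
Consider the generic winner of $(G,Y,\omega_1)$.
As $M$ ranges over the countable elementary submodels of $H_{\omega_2}$ containing $G$ and $Y$, the ordinals $\delta=M\cap\omega_1$ include a club.
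We can therefore choose $M$ with $\delta\notin Y$ if the generic winner is Prover, and with $\delta\in Y$ if it is Refuter.

The collapse of $M$ sends $(G,Y,\omega_1)$ to $(G,Y\cap\delta,\delta)$.
By elementarity and Lemma~\ref{lem:abs}, the same player wins $(G,C(Y,\delta))$ in $V$.
By Lemma~\ref{lem:cut} and the choice of $\delta$, the winning strategy also wins $(G,U_Y)$.
\end{proof}

The restriction to countable arenas is necessary for these sets $Y$.

\begin{example}
Let $Y$ be stationary and co-stationary.
As in the classical club game, let the players alternately choose countable ordinals $\alpha_0,\alpha_1,\dots$.
Let $x_0$ order the indices at which a new ordinal appears, according to the size of that ordinal.
Let $x_{i+1}$ be the part of $x_0$ below $\alpha_i$ if $\alpha_i\in Y$, and a copy of $x_0$ otherwise.
Then $x$ depends continuously on the play.
If the set of ordinals played is an ordinal $\delta$, then $O(x)=(Y\cap\delta)\cup\{\delta\}$, so $x\in U_Y$ exactly when $\delta\notin Y$.

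Club many infinite $\delta$ are closed under any given strategy.
The opponent can pick one inside or outside $Y$, as required, and enumerate it.
Hence the game is undetermined.
By Lemma~\ref{lem:condition} and Proposition~\ref{prop:translate}, $\be_{W_Y}$ is inconsistent on a frame with at most $\aleph_1$ facts.
\end{example}

For arbitrary arenas we diagonalise against the proper class of all game forms, spending one ordinal on each.
Condensation in $L$ then reflects every step of this diagonalisation below $\omega_1$.

\begin{proposition}\label{prop:L}
Assume $V=L$.
There is a set $Y\subseteq\omega_1$ with uncountable complement such that $U_Y$ is $\Delta^1_2$ and $(T,f,U_Y)$ is determined for every arena $T$ and every Borel map $f$.
\end{proposition}
\begin{proof}
Let $G_\beta$ be the $\beta$-th set in the canonical well-order of $L$.
Define a class $Y^*$ of ordinals by recursion:
\[
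\beta\in Y^*\iff G_\beta\text{ is a game form and Refuter is the generic winner of }(G_\beta,Y^*\cap\beta,\beta).
\]
Put $Y=Y^*\cap\omega_1$.
Uncountably many members of $L_{\omega_1}$ are not game forms, so $\omega_1\setminus Y$ is uncountable.

The recursion can be carried out inside any adequate $L_\gamma$.
We claim that it yields $Y^*\cap\gamma$ if $\gamma$ is countable or a regular uncountable cardinal.
The enumeration $\beta\mapsto G_\beta$ and the property of being a game form are absolute.
Generic winners are computed correctly, by Lemma~\ref{lem:abs} in the first case and because $L_\gamma=H_\gamma$ in the second.
The claim follows by induction on $\beta<\gamma$.

Now let $G=G_\beta$ be any game form and let $Z=Y^*\cap\beta$.
Let the generic winner of $(G,Z,\beta)$ use the strategy of Theorem~\ref{thm:core}, for a sufficiently large regular $\theta$.
Consider an infinite play $p$ that follows it, with the associated $M\prec L_\theta$ and $\pi$.
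By condensation, $M$ collapses to a countable adequate $L_\gamma$.
Write $\delta=\pi(\beta)$.
Elementarity and the claim give
\[
\pi(Z)=Y\cap\delta\qquad\text{and}\qquad\delta\in Y\iff\beta\in Y^*.
\]
We apply Lemma~\ref{lem:cut} in each of two cases.
\begin{itemize}
\item If the generic winner is Prover, then $\delta\notin Y$ and $f_G(p)\in C(Y,\delta)$. Hence $f_G(p)\in U_Y$.
\item If it is Refuter, then $\delta\in Y$ and $f_G(p)\notin C(Y,\delta)$. Hence $f_G(p)\notin U_Y$.
\end{itemize}
Thus the strategy wins $(G,U_Y)$.

Finally, each real $x$ belongs to a countable adequate $L_\gamma$.
Any such model computes $O(x)\subseteq\gamma$ and $Y\cap\gamma$ correctly, and $O(x)\succ Y$ is equivalent to $O(x)\succ Y\cap\gamma$.
Both $x\in U_Y$ and $x\notin U_Y$ can therefore be expressed by the existence of such a model with the corresponding verdict.
These are $\Sigma^1_2$ statements.
\end{proof}

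\section{Consistency under Large Cardinals}\label{sec:large}

We next show that ZFC cannot produce a universally consistent non-Borel evaluation, unless Woodin cardinals are inconsistent.
Let $T_0$ be the arena in which the players alternately choose natural numbers, Prover first.
We use Neeman's theorem that coanalytic sets can be unravelled, in the following form.
His large cardinal hypothesis is much weaker than the one stated here.

\begin{theorem}[Neeman \cite{Nee00}]\label{thm:neeman}
Assume that there is a Woodin cardinal, and let $Q\subseteq[T_0]$ be coanalytic.
There are an arena $T$ and a continuous map $\varphi\colon[T]\to[T_0]$ such that $\varphi^{-1}(Q)$ is clopen in $[T]$ and the following holds for every $E\subseteq[T_0]$.
A player who wins on $T$ with payoff set $\varphi^{-1}(E)$ also wins on $T_0$ with payoff set $E$.
\end{theorem}

\begin{lemma}\label{lem:wadge}
Assume that there is a Woodin cardinal.
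If some non-Borel set $W$ is universally determined, then so is $\WO$.
\end{lemma}
\begin{proof}
Let $R$ be $\WO$ or its complement, and consider the following Wadge-style game on $T_0$.
The parities of Prover's moves form $y\in2^\omega$, and those of Refuter's moves form $x\in2^\omega$.
Refuter wins if $y\in R\Leftrightarrow x\in W$.

Apply Theorem~\ref{thm:neeman} to the set of plays with $y\in\WO$, and lift the game to $T$.
Every infinite play of $T$ reaches a position all of whose infinite continuations agree on whether $y\in R$.
From that position, the infinite plays won by one of the players form a continuous preimage of $W$.
The game is therefore determined from there.
By backward induction the lifted game is determined, and hence so is the original one.

A winning strategy for Prover exhibits $W$ as a continuous preimage of the complement of $R$.
If she won for both choices of $R$, then $W$ would be both analytic and coanalytic, and hence Borel.
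So Refuter wins for some choice of $R$.
His strategy exhibits $R$ as a continuous preimage of $W$.
Thus $R$ and its complement are universally determined.
\end{proof}

The next lemma uses a standard forcing argument, which we include for completeness.

\begin{lemma}\label{lem:transfer}
If $\WO$ is universally determined, then coanalytic games on $T_0$ are determined in every set-forcing extension.
\end{lemma}
\begin{proof}
Let $Q\subseteq2^\omega\times\omega^\omega$ be a $\Pi^1_1$ set whose sections $Q_r$ are, in every extension, all the coanalytic sets.
Fix a forcing $\mathbb P$, a name $\dot r$ for an element of $2^\omega$, and $q\in\mathbb P$.
It suffices to find $q'\le q$ forcing that $Q_{\dot r}$ is determined.

In $V$, let the players alternately choose pairs $(q_n,a_n)$, where $a_n\in\omega$, $q\ge q_0\ge q_1\ge\cdots$, and $q_n$ decides a value $r_n$ for $\dot r(n)$.
Prover wins if $((r_n)_n,(a_n)_n)\in Q$.
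The payoff is a continuous preimage of $\WO$, so some player has a winning strategy $\sigma$.

This strategy still wins in any extension $V[g]$.
Indeed, $Q$ and its complement are projections of trees that lie in $V$ and work in both models; for $Q$, use a Shoenfield tree on sufficiently many ordinals.
A play that follows $\sigma$ and is lost, together with a witness in the relevant tree, is a branch of a tree in $V$.
That tree is well-founded in $V$, and hence in $V[g]$.

Let $q'$ be the first forcing condition played by $\sigma$ if $\sigma$ belongs to Prover, and let $q'=q$ otherwise.
Suppose that $q'\in g$, and let $r$ be the value of $\dot r$.
The owner of $\sigma$ wins the game for $Q_r$ by maintaining a play that follows $\sigma$ and has all its forcing conditions in $g$.
Suppose that the opponent chooses a number $a$.
The forcing conditions with which $\sigma$ answers legal moves $(q^*,a)$ form a set in $V$ that is dense below the last condition played, or below $q$ at the start.
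One of them lies in $g$, and then so does the corresponding $q^*$.
The player extends the auxiliary play by these two moves and copies the number chosen by $\sigma$.
In the end $(r_n)_n=r$, so the player wins.
\end{proof}

\begin{proposition}\label{prop:onlyborel}
If there is a Woodin cardinal and $V=L[X]$ for a set $X$ of ordinals, then every universally determined set is Borel.
\end{proposition}
\begin{proof}
Otherwise, by Lemmas~\ref{lem:wadge} and~\ref{lem:transfer}, coanalytic determinacy holds in every set-forcing extension.
Choose an infinite cardinal $\lambda$ with $X\subseteq\lambda$, and force with $\Col(\omega,\lambda)$.
The extension is $L[r]$ for a real $r$, so $r^\#$ does not exist in it.
But coanalytic determinacy implies that every real has a sharp \cite{Har78}.
\end{proof}

The remaining part of the main theorem combines known tools.
A set $W\subseteq2^\omega$ is \emph{$\kappa$-homogeneously Suslin} if it is the projection of a tree $S$ on $2\times\eta$, for some ordinal $\eta$, that carries the following structure.
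For each finite sequence $s$ there is a $\kappa$-complete ultrafilter $\mu_s$ on $S_s=\{u\mid(s,u)\in S\}$, and $\mu_{s'}$ projects to $\mu_s$ whenever $s'$ extends $s$.
Moreover, if $s\in W$ and $E_n\in\mu_{s|n}$ for all $n$, then some $u\in\eta^\omega$ has $u|n\in E_n$ for all $n$.
By theorems of Martin, Steel and Woodin, if there is a proper class of Woodin cardinals, then every universally Baire set is $\kappa$-homogeneously Suslin for every $\kappa$; see \cite{MS89} and \cite[Section 3.3]{Lar04}.

\begin{proposition}\label{prop:ub}
If $\be_W$ is universally consistent, then $W$ is universally Baire.
The converse holds if there is a proper class of Woodin cardinals.
\end{proposition}
\begin{proof}
Let $f\colon\lambda^\omega\to2^\omega$ be continuous and put $E=f^{-1}(W)$.
By Proposition~\ref{prop:translate}, the Banach--Mazur game for $E$ is determined below each basic open set.
So $E$ is either meagre in that set or comeagre in a basic open subset of it \cite{Oxt57}.
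The basic open sets in which $E$ is meagre or comeagre thus have dense union, and $E$ has the Baire property.

For the converse we use Martin's method of integrating a strategy \cite{Mar70,MS89}.
Fix a game $\Gamma(x,I)$, take an uncountable $\kappa$ larger than its arena, and take $S$ and $(\mu_s)$ as above.
In an auxiliary game, Prover also names an ordinal at the start of each round.
She must keep $(s,u)\in S$, where $s$ lists the signs so far and $u$ her ordinals.
Plays that reach an open fact are judged as before, and Prover wins all infinite plays.
This game is closed, hence determined.
If Prover wins it, she wins $\Gamma(x,I)$ by hiding her ordinals.

Suppose that Refuter wins it with a strategy $\tau$.
In $\Gamma(x,I)$, when the signs so far are $s$, he makes the move that $\tau$ prescribes for $\mu_s$-almost all $u$.
This move exists by $\kappa$-completeness.
Since the ultrafilters project to one another, each position reached follows $\tau$ when supplemented by almost any $u$.
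In particular, Refuter wins all finite plays.
If an infinite play had its sign sequence in $W$, a single infinite $u$ would pass through all these sets of measure one.
This would give an infinite play following $\tau$, which is impossible.
So $\Gamma(x,I)$ is determined, and Lemma~\ref{lem:game} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first two items, take $Y$ from Proposition~\ref{prop:zfc} or Proposition~\ref{prop:L}, respectively, and take $W_Y$ from Lemma~\ref{lem:condition}.
This condition is prefix-independent and not Borel.
It is a Borel preimage of $U_Y$, so it is determined on all countable arenas in the first case and on all arenas in the second.
In the second case, its definition shows that it is $\Delta^1_2$.
Proposition~\ref{prop:translate} gives consistency.
The third item follows from Propositions~\ref{prop:translate} and~\ref{prop:onlyborel} and Borel determinacy.
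The fourth is Proposition~\ref{prop:ub}.
\end{proof}

\begin{corollary}
If ZFC with a Woodin cardinal is consistent, then the statement ``every universally consistent sign-based evaluation is Borel'' is independent of ZFC.
\end{corollary}
\begin{proof}
The statement fails in $L$.
If $\delta$ is Woodin and $X$ is a set of ordinals coding $V_{\delta+\omega}$, then $\delta$ is Woodin in $L[X]$, so the statement holds there.
\end{proof}

\section{Conclusion}\label{sec:concl}

For sign-based evaluations, being Borel guarantees tree-like consistency, while respecting negation does not.
We have shown that being Borel is not necessary on countably presented frames.
On arbitrary frames its necessity is independent of ZFC, relative to a Woodin cardinal.
The universally consistent evaluations always lie between the Borel and the universally Baire ones, and each bound is attained under a suitable large cardinal hypothesis.
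In $L$ neither is attained.
There, a non-Borel $\Delta^1_2$ evaluation is consistent on every frame, while by \cite{Har78} the evaluation of Example~\ref{ex:gs}, which fails on a finite frame, can be chosen coanalytic.

We do not know whether large cardinals are needed for a model in which only Borel evaluations are universally consistent.
Nor do we know whether $L$ contains a non-Borel \emph{coanalytic} evaluation that is consistent on all countably presented frames.

\end{document}
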